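# Entropies of asymptotically decoupled fields: smoothness and realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerf and Petit proved Cramér's theorem for stationary fields on $\mathbb Z^d$ that are asymptotically decoupled from below and locally tight. We ask which entropies and pressures their theorem can produce, for fields with values in $\mathbb R^k$. We show that the entropy is always essentially smooth in the affine hull of its domain. Neither a Gibbs property nor decoupling from above is needed. Locally there is no other restriction: a concave $C^1$ function on an open convex set, with maximum $0$, agrees on any given compact subset with the entropy of a decoupled field taking finitely many values. For $\{0,1\}$-valued fields that take both values and are decoupled without gap, we determine the possible pressures on the whole line. They are the convex functions vanishing at $0$ whose derivative lies between two translates of the logistic function, and whose second differences of each fixed step are bounded below by a decaying exponential.

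## 1 Introduction

For independent variables, the pressure $p$ in Cramér's theorem is a log-Laplace transform, so the entropy $s=-p^*$ is a very special concave function. Building on Pfister [Pfi02], Cerf and Petit [CP11] replaced independence by asymptotic decoupling from below. Their subadditive argument shows that $s$ is concave and upper semicontinuous, and says nothing more about its shape. We study the inverse problem: *which functions are entropies of such fields?*

We find that the entropy cannot have a corner, and that on compact sets this is the only new obstruction. At infinity a quantitative obstruction appears. For two-valued fields decoupled without gap, we obtain a necessary and sufficient condition on the whole line.

The absence of corners extends the strict convexity theorem of Griffiths and Ruelle [GR71], in the direction of the external field. Their proof uses a summable interaction, and some such hypothesis is needed: merely continuous potentials can freeze [Hof77, CKQ]. Here there is no interaction, the spins may be unbounded, and probabilities are controlled only from below. What matters is that a box is decoupled from everything around it. Decoupling of the past from the future, as in [CJPS19], does not suffice (Section 7.1).

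The closest realization theorem we know is that of Kucherenko and Quas [KQ22]. On an orthant, they realize every convex Lipschitz function whose supporting hyperplanes have bounded nonnegative intercepts as the topological pressure of a family of continuous potentials. See also [HLT26], and [Isr79] for interactions with prescribed coexisting phases. In [KQ22] the observables are constructed, and the pressure may have affine pieces. Here the observable is the spin itself and the field must be decoupled, which rules such pieces out.

Our basic tool is the Lebowitz–Penrose limit [LP66], which realizes an entropy approximately. We make the realization exact by correcting the error at infinitely many scales. To reach infinite external fields, we use interactions that switch one another off.

## 2 Setting

We recall the hypotheses of [CP11] in the form they take in $\mathbb R^k$.

### 2.1 Configuration space

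Let $d,k\ge1$ and $\Lambda(n)=[0,n[^d\cap\mathbb Z^d$. A *box of side $n$* is a translate of $\Lambda(n)$. We use the sup distance on $\mathbb Z^d$, and the Euclidean structure $\langle\cdot|\cdot\rangle$, $|\cdot|$ on $\mathbb R^k$.

A *field* is a stationary family $(\sigma(z))_{z\in\mathbb Z^d}$ of random vectors of $\mathbb R^k$. We write $\mathcal F_S$ for the $\sigma$-field generated by the sites of $S$, and
$$\mathfrak m_\Lambda\sigma=\frac1{|\Lambda|}\sum_{z\in\Lambda}\sigma(z).$$

### 2.2 Asymptotic decoupling

The field is *decoupled from below* if there are finite nonnegative functions $g(m)=o(m)$ and $c(m)=o(m^d)$ such that:

**(AD)** for every $m\geq 1$, every finite $S$ with $\operatorname{dist}(S,\Lambda(m))>g(m)$, and all $E\in\mathcal F_{\Lambda(m)}$, $E'\in\mathcal F_S$,
$$\mathbb P(E\cap E')\ge e^{-c(m)}\,\mathbb P(E)\,\mathbb P(E').$$

It is *decoupled from both sides* if, in addition, $\mathbb P(E\cap E')\le e^{c(m)}\mathbb P(E)\mathbb P(E')$. The decoupling is *without gap* if $g=0$.

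### 2.3 Local control

The field is *locally controlled* if there are $t,\alpha>0$ such that:

**(LC)** for every box $\Lambda$, $\ \mathbb P(|\sigma(0)|\le t\mid\mathcal F_{\Lambda\setminus\{0\}})\ge\alpha$.

It is *locally tight* if for every $\alpha<1$ some $t$ satisfies (LC). In $\mathbb R^k$ this is the local convex tension of [CP11]. Bounded fields are locally tight.

## 3 The inverse problem for asymptotically decoupled fields

### 3.1 Entropy and pressure

Set
$$s(x)=\inf_{r>0}\liminf_{n\to\infty}\frac1{n^d}\log\mathbb P(|\mathfrak m_{\Lambda(n)}\sigma-x|<r),\qquad p_n(\lambda)=\frac1{n^d}\log\mathbb E\,e^{n^d\langle\lambda|\mathfrak m_{\Lambda(n)}\sigma\rangle}.$$

**Theorem 3.1.1** ([CP11], Theorem 3.2.1 and Sections 5.1–5.3). *Let the field be decoupled from below and locally controlled. Then the empirical means satisfy the weak large deviation principle with entropy $s$, which is concave and upper semicontinuous. The limit $p=\lim p_n$ exists in $]-\infty,+\infty]$, and*
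$$D(\lambda,x):=p(\lambda)-\langle\lambda|x\rangle-s(x)\ge0.$$
*If the field is locally tight, then $s=-p^*$ and $p=(-s)^*$, where $^*$ is the Fenchel–Legendre transform.*

### 3.2 Statement of the main results

**Theorem 3.2.1** (Smoothness). *Let the field be decoupled from below and locally controlled. Let $u\in\mathbb R^k$ be such that $p$ is not linear on $\mathbb Ru$.*

1. *There is $C<\infty$ such that, for all $\lambda,x\in\mathbb R^k$,*
$$\max\big(D(\lambda,x),D(\lambda+u,x)\big)\ge\exp\big(-C(1+|\lambda|+\langle\lambda|x\rangle_+)\big).\tag{1}$$
2. *If the field is bounded, there is $C<\infty$ such that, for all $\lambda$,*
$$p(\lambda+u)+p(\lambda-u)-2p(\lambda)\ge e^{-C(1+|\lambda|)}.\tag{2}$$

*Moreover, if the field is decoupled from below and locally tight, then $s$ is essentially smooth in the affine hull of $\{s>-\infty\}$. That is, it is $C^1$ in the relative interior of this set, and the norm of its gradient tends to infinity at every point of the relative boundary.*

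**Theorem 3.2.2** (Local realization). *Let $d\geq 1$, let $O\subset\mathbb R^k$ be open and convex, and let $s:O\to\mathbb R$ attain its maximum, equal to $0$. The following are equivalent.*

- *(a) The function $s$ is concave and $C^1$.*
- *(b) On each compact $K\subset O$, it agrees with the entropy of some field on $\mathbb Z^d$ that is decoupled from below and locally tight.*
- *(c) On each compact $K\subset O$, it agrees with the entropy of some field on $\mathbb Z^d$ that takes finitely many values and is decoupled from both sides without gap.*

Let $\rho(\lambda)=e^\lambda/(1+e^\lambda)$ be the logistic function.

**Theorem 3.2.3** (Two-valued fields). *Let $d\ge1$ and $p:\mathbb R\to\mathbb R$. The following are equivalent.*

- *(a) The function $p$ is the pressure of a $\{0,1\}$-valued field on $\mathbb Z^d$, with $0<\mathbb P(\sigma(0)=1)<1$, that is decoupled from below without gap.*
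- *(b) The same holds with decoupling from both sides.*
- *(c) The function $p$ is convex, $p(0)=0$, and the following two conditions hold, $p'$ being the right derivative.*

**(P1)** *There is $\kappa$ such that $\rho(\lambda-\kappa)\le p'(\lambda)\le\rho(\lambda+\kappa)$ for all $\lambda$.*

**(P2)** *For every $h>0$ there is $C$ such that $p(\lambda+h)+p(\lambda-h)-2p(\lambda)\ge e^{-C(1+|\lambda|)}$ for all $\lambda$.*

### 3.3 Examples of applications

For a two-valued field, $p'(\lambda)$ is the density in the external field $\lambda$. The following statements hold in every dimension, including $d=1$.

Every strictly increasing function that equals $\rho$ outside a bounded interval is such a density curve, up to its values at jumps. In particular, strict convexity cannot be improved to a positive lower bound on $p''$.

For any real sequence $(q_j)_{j\geq1}$, the curve $p'(\lambda)=\rho\big(\lambda+\sum_{j:\,q_j\le\lambda}2^{-j}\big)$ satisfies (P1) and (P2). So first-order transitions can occur on any prescribed countable set.

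On the other hand, let $\vartheta$ be strictly increasing, with $\vartheta(\lambda)-\lambda$ bounded and $\vartheta(2j+1)-\vartheta(2j)=e^{-j^2}$ for $j\ge1$. Then $p'=\rho\circ\vartheta$ satisfies (P1) and $p$ is strictly convex, but (P2) fails. By (2), $p$ is not the pressure of any bounded real field decoupled from below.

## 4 Back to the hypotheses

### 4.1 A box and its corridor

**Lemma 4.1.1.** *Assume (AD) and (LC), and let $p(u)+p(-u)>0$. There are an integer $\ell$ and numbers $M,\zeta_+,\zeta_->0$, with $\zeta_+\zeta_-\ge2$, that have the following property. For every box $B\subset\Lambda(n)$ of side $\ell$,*
$$\mathbb E\big(e^{\pm T}1_G\mid\mathcal F_{\Lambda(n)\setminus B}\big)\ge\zeta_\pm,\qquad\text{where } T=\sum_{z\in B}\langle u|\sigma(z)\rangle,\quad G=\Big\{\max_{z\in B}|\sigma(z)|\le M\Big\}.$$

**Proof:** Let $\ell=m+2\lceil g(m)\rceil$ and $M\ge t$. Apply (LC) successively to the sites of $B$ outside the concentric box of side $m$, and then (AD) to that box. This gives the inequalities with
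$$\zeta_\pm=e^{-c(m)}\big(\alpha e^{-t|u|}\big)^{\ell^d-m^d}\,\mathbb E\Big(e^{\pm m^d\langle u|\mathfrak m_{\Lambda(m)}\sigma\rangle};\ \max_{\Lambda(m)}|\sigma|\le M\Big).$$
As $M\to\infty$, $\log(\zeta_+\zeta_-)$ increases to $m^d(p_m(u)+p_m(-u))-o(m^d)$. Choose $m$ large, and then $M$ large. ∎

### 4.2 Energies

We now describe a source of decoupled fields, close in spirit to the weakly dependent specifications of [LT20].

Let $\mathcal A\subset\mathbb R^k$ be a finite set containing $0$, whose convex hull $Q$ has nonempty interior. An *energy* is a translation-invariant real function $U$ on the finitely supported configurations of $\mathcal A^{\mathbb Z^d}$, with $U(0)=0$. Configurations on a box are extended by $0$. Define the seminorms
$$v_m(U)=\sup\{|U(\sigma)-U(\sigma')|\;;\ \sigma=\sigma'\text{ off }\Lambda(m)\},$$
$$b_m(U)=\sup\{|U(\xi+\omega)-U(\xi)-U(\omega)|\;;\ \xi=0\text{ off }\Lambda(m),\ \omega=0\text{ on }\Lambda(m)\}.$$
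They satisfy $b_m\le2v_m\le2m^dv_1$.

We call $U$ *admissible* if $v_1(U)<\infty$ and $b_m(U)=o(m^d)$. A *local* energy is the sum of the translates of a local function vanishing at $0$. It has $b_m=O(m^{d-1})$, so it is admissible. A series of admissible energies with summable $v_1$ is admissible.

Set
$$Z_n(U,\lambda)=\sum_{\xi\in\mathcal A^{\Lambda(n)}}e^{U(\xi)+n^d\langle\lambda|\mathfrak m_{\Lambda(n)}\xi\rangle},\qquad p_{U,n}(\lambda)=n^{-d}\log Z_n(U,\lambda).$$
If $B_1,\dots,B_r\subset\Lambda(n)$ are disjoint boxes of side $m$ and $\xi\in\mathcal A^{\Lambda(n)}$, then
$$\Big|U(\xi)-\sum_jU(\xi1_{B_j})\Big|\le r\,b_m(U)+(n^d-rm^d)\,v_1(U).\tag{3}$$
So for admissible $U$ the limit $p_U=\lim p_{U,n}$ exists, and uniformly in $\lambda$,
$$|p_U-p_{U,m}|\le\frac{b_m(U)}{m^d},\qquad|p_U-p_{U'}|\le\limsup_n\frac{v_n(U-U')}{n^d}\le v_1(U-U').\tag{4}$$
Put $s_U=-p_U^*$. Comparison with $U=0$ shows that $s_U$ is finite exactly on $Q$.

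**Lemma 4.2.1.** *For every admissible $U$ there is an $\mathcal A$-valued field, charging every value and decoupled from both sides without gap, with pressure $p_U-p_U(0)$ and entropy $s_U-p_U(0)$.*

**Proof:** Let $\gamma_\Lambda$ be the probability proportional to $e^U$ on $\mathcal A^\Lambda$. If $\Lambda\supset\Lambda(m)$, $E\in\mathcal F_{\Lambda(m)}$, and $E'$ depends on finitely many sites outside $\Lambda(m)$, then
$$e^{-2b_m}\gamma_{\Lambda(m)}(E)\gamma_\Lambda(E')\le\gamma_\Lambda(E\cap E')\le e^{2b_m}\gamma_{\Lambda(m)}(E)\gamma_\Lambda(E').$$
These inequalities are linear in $\gamma_\Lambda$. They therefore hold for any limit point $\mathbb P$ of $n^{-d}\sum_{z\in\Lambda(n)}\gamma_{\Lambda(n)-z}$, and $\mathbb P$ is stationary.

Taking for $E'$ the sure event shows that $\mathbb P(E)$ is within a factor $e^{2b_m}$ of $\gamma_{\Lambda(m)}(E)$. This identifies the pressure and gives decoupling with $c(m)=4b_m$. The entropy is given by Theorem 3.1.1. ∎

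### 4.3 Kac energies

For a Lipschitz function $F:Q\to\mathbb R$ and $L\geq1$, define the local energy
$$W_{F,L}(\sigma)=\sum_{z\in\mathbb Z^d}\big(F(\mathfrak m_{z+\Lambda(L)}\sigma)-F(0)\big).$$
For every $L$ we have $v_1(W_{F,L})\le\operatorname{Lip}(F)\operatorname{diam}\mathcal A$.

**Proposition 4.3.1** (Lebowitz–Penrose limit). *Let $U$ be admissible. Uniformly in $\lambda\in\mathbb R^k$,*
$$\lim_{L\to\infty}p_{U+W_{F,L}}(\lambda)+F(0)=\sup_{x\in Q}\big(\langle\lambda|x\rangle+s_U(x)+F(x)\big).$$

The proof is in Section 6. The Fenchel–Legendre transform does not increase uniform distances. Hence, for every concave upper semicontinuous $f:Q\to\mathbb R$,
$$\limsup_{L\to\infty}\ \sup_Q|s_{U+W_{F,L}}+F(0)-f|\le\sup_Q|s_U+F-f|.\tag{5}$$

## 5 Proofs of the main results

### 5.1 Smoothness

**Proposition 5.1.1.** *Under (AD) and (LC), inequality (1) holds whenever $p(u)+p(-u)>0$.*

**Proof:** We construct a bounded local statistic that separates the two tilted measures. We may assume that $p(\lambda)$ and $p(\lambda+u)$ are finite.

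Take $\ell,M,\zeta_\pm$ from Lemma 4.1.1 and a large $n=q\ell$. Let $\mathbb P_0$ and $\mathbb P_1$ have densities proportional to $e^{n^d\langle\lambda|\mathfrak m_{\Lambda(n)}\sigma\rangle}$ and $e^{n^d\langle\lambda+u|\mathfrak m_{\Lambda(n)}\sigma\rangle}$ with respect to $\mathbb P$. Tile $\Lambda(n)$ by $q^d$ boxes of side $\ell$. For one of them, $B$, keep the notation $T,G$ of the lemma and put
$$\mathcal G=\mathcal F_{\Lambda(n)\setminus B},\qquad S=\sum_{z\in B}\langle\lambda|\sigma(z)\rangle,\qquad\varphi=(\zeta_+e^{-T}-1)\,e^{-S}1_G .$$
We have $1+|\varphi|\le\Gamma:=e^{C_0(1+|\lambda|)}$, where $C_0$ does not depend on $\lambda$.

For $X\ge0$ we have $\mathbb E_0(X|\mathcal G)=\mathbb E(Xe^S|\mathcal G)/\mathbb E(e^S|\mathcal G)$, and likewise for $\mathbb E_1$ with $S+T$ in place of $S$. The lemma thus reads
$$\mathbb E_0(e^{-S-T}1_G|\mathcal G)\ge\zeta_-\,\mathbb E_0(e^{-S}|\mathcal G),\qquad\mathbb E_1(e^{-S}1_G|\mathcal G)\ge\zeta_+\,\mathbb E_1(e^{-S-T}|\mathcal G).$$
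Since $\zeta_+\zeta_-\ge2$, it follows that
$$\mathbb E_0(\varphi|\mathcal G)\ge\mathbb E_0(e^{-S}|\mathcal G),\qquad\mathbb E_1(\varphi|\mathcal G)\le0.\tag{6}$$

Let $\psi(y)=e^{-y}$ for $y\ge0$ and $\psi(y)=1-y$ for $y\le0$. This function is positive, decreasing and convex. It satisfies $\psi(y)\le e^{-y}$ and $e^{\psi(y)}\le e(1+e^{-y})$. Set
$$Y^0_B=\frac{\psi(S)-\varphi}\Gamma,\qquad Y^1_B=\frac\varphi\Gamma .$$
By (6), $\mathbb E_i(Y^i_B|\mathcal G)\le0$ for $i=0,1$, and $\mathbb E_0(e^{\psi(S)}|\mathcal G)\le e\Gamma$. Jensen's inequality then gives
$$\mathbb E_i(e^{|Y^i_B|}|\mathcal G)\le e\,(e\Gamma)^{1/\Gamma}\le e^2<8 .$$

For $0\le\theta\le1$ we have $e^{\theta y}\le1+\theta y+\theta^2e^{|y|}$, so $\mathbb E_i(e^{\theta Y^i_B}|\mathcal G)\le e^{8\theta^2}$. The variables attached to the other boxes are $\mathcal G$-measurable. Conditioning successively and taking $\theta=\varepsilon/16$, we obtain for $0<\varepsilon\le1$
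$$\mathbb P_i\Big(\sum_BY^i_B\ge\varepsilon q^d\Big)\le e^{-q^d\varepsilon^2/32}.\tag{7}$$

Choose $\varepsilon=\exp(-1-\ell^d\langle\lambda|x\rangle_+)/(2\Gamma)$. If $r$ is small and $|\mathfrak m_{\Lambda(n)}\sigma-x|<r$, the convexity of $\psi$ gives
$$\sum_B(Y_B^0+Y_B^1)\ge\frac{q^d}\Gamma\,\psi\big(\ell^d\langle\lambda|\mathfrak m_{\Lambda(n)}\sigma\rangle\big)\ge2\varepsilon q^d .$$
So one of the two events in (7) occurs. Undoing the corresponding tilt,
$$\mathbb P(|\mathfrak m_{\Lambda(n)}\sigma-x|<r)\le e^{-q^d\varepsilon^2/32}\sum_{\lambda'\in\{\lambda,\lambda+u\}}e^{n^d(p_n(\lambda')-\langle\lambda'|x\rangle+r|\lambda'|)}.$$
Letting $q\to\infty$ and then $r\to0$ gives $\max_{\lambda'}D(\lambda',x)\ge\varepsilon^2/(32\ell^d)$, which is (1). ∎

**Lemma 5.1.2.** *Under (AD) and (LC), if $p(u)+p(-u)=0$, then $p$ is linear on $\mathbb Ru$.*

**Proof:** The real field $\langle u|\sigma(z)\rangle$ satisfies (AD) and (LC), so we may take $k=1$ and $u=1$. By convexity, $p$ is linear on $[-1,1]$, say with slope $x$. Chebyshev's exponential inequality shows that the means converge to $x$ in probability. Hence $s(x)=0$ and $D(-1,x)=D(1,x)=0$.

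Proposition 5.1.1, with $\lambda=-1$ and $u=2$, now forces $p(2)+p(-2)=0$. We conclude by iteration. ∎

**Proof of Theorem 3.2.1:** We always have $p(u)+p(-u)\ge0$, so (1) follows from the last two statements.

If the field is bounded, take a subgradient $x$ of $p$ at $\lambda$. Then $D(\lambda,x)=0$, and $|x|$ is bounded independently of $\lambda$. The left side of (2) equals $D(\lambda-u,x)+D(\lambda+u,x)$, so (2) follows from (1) applied to $2u$.

Suppose finally that the field is locally tight, and let $\lambda$ and $\lambda+u$ be two subgradients of $-s$ at a point $x$. Since $p=(-s)^*$, we have $D(\lambda,x)=D(\lambda+u,x)=0$. So $p$ is linear on $\mathbb Ru$. The inequalities $s(y)\le p(\theta u)-\theta\langle u|y\rangle$, for $\theta\in\mathbb R$, then show that $\langle u|\cdot\rangle$ is constant on $\{s>-\infty\}$.

Restricted to the affine hull of this set, the closed proper convex function $-s$ therefore has at most one subgradient at each point. This is equivalent to essential smoothness [Roc70, Theorem 26.1]. ∎

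### 5.2 Local realization

**Proof of Theorem 3.2.2:** Clearly (c) implies (b), and (b) implies (a) by Theorems 3.1.1 and 3.2.1.

Assume (a). We may take $K$ convex, with a maximum point of $s$ in its interior. Let $K_r$ be the closed $r$-neighbourhood of $K$. Choose $r_0>0$ and $\mathcal A=\{-M,0,M\}^k$ so that $K_{r_0}\subset O\cap\operatorname{int}Q$. Put $r_j=4^{-j}r_0$ and $\eta_j=2^{-j}$.

Suppose that $f$ is concave and $|f-s|\le\delta$ on $K_r$. Difference quotients of step $h\le r/4$ show that the supergradients of $f$ on $K_{3r/4}$ are within $\omega(h)+2\delta/h$ of $\nabla s$. Here $\omega$ is the modulus of continuity of $\nabla s$ on $K_{r_0}$. So we can fix $0<\delta_j<\eta_jr_j/4$ such that, for concave $f$,
$$|f-s|\le\delta_j\text{ on }K_{r_j}\quad\Longrightarrow\quad f-s\text{ is }\eta_j\text{-Lipschitz on }K_{3r_j/4}.$$

We construct admissible energies $U_j$ and constants $e_j$ such that $f_j=s_{U_j}+e_j$ is within $\delta_j$ of $s$ on $K_{r_j}$.

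To start, let $f$ be the infimum of the tangent planes of $s$ at the points of $K_{r_0}$. It is concave and Lipschitz, and equals $s$ on $K_{r_0}$. For $U=0$, the function $s_U$ is continuous on $Q$, being a sum of finite closed concave functions of one variable. Approximate $f-s_U$ uniformly by a Lipschitz function $F$. Then (5) provides $U_0$ and $e_0$.

Given $f_j$, consider the concave function $\chi=\eta_j(r_j/2-\operatorname{dist}(\cdot,K))$ and put
$$F=\min(s-f_j,\chi)\ \text{ on }K_{3r_j/4},\qquad F=\chi\ \text{ elsewhere in }Q.$$
Since $\delta_j<\eta_jr_j/4$, we have $F=\chi$ near the boundary of $K_{3r_j/4}$, and $F=s-f_j$ on $K_{r_{j+1}}$. Thus $F$ is $\eta_j$-Lipschitz, and $f_j+F=s$ on $K_{r_{j+1}}$.

Near each point, $f_j+F$ equals either $\min(s,f_j+\chi)$ or $f_j+\chi$. It is therefore concave on $Q$. By (5), the choice
$$U_{j+1}=U_j+W_{F,L},\qquad e_{j+1}=e_j+F(0)$$
works for large $L$.

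Both $v_1(U_{j+1}-U_j)$ and $|e_{j+1}-e_j|$ are $O(2^{-j})$. The limit $U$ is admissible, and by (4) we have $s_U+e=s$ on $K$, where $e=\lim e_j$. The concave function $s_U+e$ has a local maximum equal to $0$, so $e=-\max s_U=-p_U(0)$. Lemma 4.2.1 gives (c). ∎

### 5.3 Two-valued fields

Here $\mathcal A=\{0,1\}$. Let $p$ be strictly convex and satisfy (P1). Then $p(-\infty)$ is finite, and we subtract a constant so that $p(-\infty)=0$.

The function $s=-p^*$ is continuous on $[0,1]$ and $C^1$ inside, with $s(0)=0$. The nondecreasing function $\beta=-s'$ satisfies $|\beta-\rho^{-1}|\le\kappa$.

For admissible $U$, let $\beta_U$ be minus the right derivative of $s_U$. Under the probability with normalization $Z_n(U,\lambda)$, the conditional probability of a $1$ at any site lies in $[\rho(\lambda-v_1(U)),\rho(\lambda+v_1(U))]$. Hence $|\beta_U-\rho^{-1}|\le v_1(U)$. Also $s_U(0)=p_U(-\infty)=0$.

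One Kac energy leaves an error that is uniformly small. To use (P2), we need an error that decays exponentially in $\lambda$, at a rate as large as we wish.

**Proposition 5.3.1.** *Let $A_d=2^d(d+2)$. Let $U$ be admissible with $|\beta_U-\beta|\le\eta$, and let $C\ge1$ and $\varepsilon>0$. There is an admissible $V$ such that $v_1(V)\le3A_d\eta$ and*
$$|p_{U+V}(\lambda)-p(\lambda)|\le5\varepsilon e^{-C|\lambda|}\qquad\text{for all }\lambda\in\mathbb R.$$

**Proof:** Enlarge $\kappa$ so that $\kappa\ge v_1(U)+3A_d\eta$. Put $w=2\kappa+d+3$, and fix an integer $N\ge2C+1$.

*Step 1: cutting the correction into windows.* For a closed interval $J$, let $\pi_J$ be the nearest-point projection of $\mathbb R$ onto $J$, and let
$$F_J(x)=\int_0^x\big(\pi_J(\beta_U(y))-\pi_J(\beta(y))\big)\,dy .$$
These functions are $\eta$-Lipschitz. They add up when adjacent intervals are joined, and $F_{\mathbb R}=s-s_U$. The function $s_U+F_J$ is concave, because $\beta_U-\pi_J(\beta_U)+\pi_J(\beta)$ is nondecreasing.

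Suppose that $J$ is compact and contains $[\lambda-\eta,\lambda+\eta]$. Let $J^-$ and $J^+$ be the closed half-lines to its left and right, and choose $x$ with $\beta(x)=\lambda$. On $]0,x[$ we have $\beta\le\lambda$ and $\beta_U\le\max J$. On $]x,1[$ we have $\beta\ge\lambda$ and $\beta_U\ge\min J$. Thus $x$ maximizes $\lambda y+s_U(y)+F_J(y)$, while $F_{J^+}(x)=0$ and $F_{J^-}(x)=F_{J^-}(1)$. Hence
$$\sup_y\big(\lambda y+s_U(y)+F_J(y)\big)=p(\lambda)-F_{J^-}(1).\tag{8}$$

*Step 2: the energies $V_i$.* We choose positive integers
$$R_1,\ \tau_0,\ L_0,\ R_2,\ \tau_1,\ L_1,\ R_3,\ \tau_2,\ L_2,\ \dots$$
in this order. Every condition in this proof asks only that one of them be large in terms of its predecessors.

Put $a_i=\rho(-\tau_i-\kappa)$ for $i\geq0$ and $\bar a_i=e^{\kappa-\tau_{i-1}}$ for $i\geq1$. We first require $\tau_0>w$ and, for $i\ge1$,
$$\tau_i>\tau_{i-1}+2w,\qquad R_i\ge2^i\max(C,L_0,\dots,L_{i-2}),\qquad 8\bar a_iR_i^d\le1,$$
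$$L_i\ge R_i,\qquad a_iL_i^d\ge R_i^d+N.$$
The windows are $J_0=[-\tau_0,\tau_0]$, $J_i=[\tau_{i-1},\tau_i]$ and $J_{-i}=-J_i$. Write $F_i=F_{J_i}$ for $i\in\mathbb Z$.

For $i\ge1$, the function $F_{-i}$ vanishes on $[0,a_i]$ and is constant on $[\bar a_i,1]$. The same is true of $y\mapsto F_i(1-y)-F_i(1)$. Estimates for negative indices therefore carry over to positive indices by exchanging $0$ and $1$. The function $F_0$ vanishes on $[0,a_0]$ and is constant on $[1-a_0,1]$.

Let $X_{i,z}=\mathfrak m_{z+\Lambda(L_{|i|})}\sigma$. Define truncated versions of these means by $Y_{0,z}=X_{0,z}$ and, for $i\ge1$,
$$Y_{-i,z}(\sigma)=\frac1{L_i^dR_i^d}\sum_{y\in z+\Lambda(L_i)}\min\Big(N,\sum_{y'\in y+\Lambda(R_i)}\sigma(y')\Big),\qquad Y_{i,z}(\sigma)=1-Y_{-i,z}(1-\sigma).$$
For $i\ge1$ we have $Y_{i,z}(0)\le1-R_i^{-d}\le1-\bar a_i$. So $F_i(Y_{i,z}(0))=0$ for all $i\in\mathbb Z$, and we obtain local energies
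$$V_i=\sum_zF_i(Y_{i,z}),\qquad W_i=\sum_zF_i(X_{i,z})=W_{F_i,L_{|i|}}.$$
We shall take $V=\sum_{i\in\mathbb Z}V_i$.

*Step 3: the energies $V_i$ switch one another off.* Let $\sigma,\sigma'$ be any two configurations that agree off $\Lambda(m)$. For $i\ge1$ put
$$\Delta_i=\sum_z\big|F_{-i}(Y_{-i,z}(\sigma))-F_{-i}(Y_{-i,z}(\sigma'))\big| .$$
Let $n_i$ be the number of boxes of side $R_i$ that meet $\Lambda(m)$ and contain fewer than $N$ ones outside $\Lambda(m)$. Only in these boxes can the truncated count change. Hence
$$\Delta_i\le\eta\min(N,m^d)\,\frac{n_i}{R_i^d},\qquad n_i\le(m+R_i)^d.\tag{9}$$

Among the indices with $R_i\ge m$, let $j$ be the first with $\Delta_j\ne0$, if there is one. Some $Y_{-j,z}$ then changes, and exceeds $a_j$ in one of the two configurations. So $z+\Lambda(2L_j)$ meets $\Lambda(m)$ and contains at least $a_jL_j^d-m^d\ge N$ ones outside $\Lambda(m)$.

Let $B$ be a box of side $3L_j$ containing $z+\Lambda(2L_j)$ and $\Lambda(m)$. For $i\ge j+2$, each box counted by $n_i$ meets $B$ without containing it. Therefore
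$$n_i\le(R_i+3L_j)^d-(R_i-3L_j)^d\le3d\,2^d\,2^{-i}R_i^d .$$
For the indices $j$ and $j+1$ we use $n_i\le2^dR_i^d$, valid when $R_i\ge m$. Summing,
$$\sum_{i:\,R_i\ge m}\Delta_i\le A_d\,\eta\min(N,m^d).\tag{10}$$

Thus $\sum V_i$ converges absolutely on finitely supported configurations. Taking $m=1$ in (10) shows that $V$ and all its partial sums have $v_1\le3A_d\eta$. For general $m$, we use (9) when $R_i<m$ and (10) otherwise, and obtain
$$v_m\Big(\sum_{|i|>I}V_i\Big)\le2A_d\,\eta N\,(1+2^{-I}m^d).$$
Finite partial sums are local, so $V$ is admissible. By (4),
$$p_{U+V}=\lim_{I\to\infty}p_{U+\sum_{|i|\le I}V_i}.\tag{11}$$

*Step 4: each $V_i$ acts only near its window.* Call a law on $\{0,1\}^{\Lambda(n)}$ *$\lambda$-regular* if the probability of a $1$ at each site, given all the other sites, lies in $[\rho(\lambda-\kappa),\rho(\lambda+\kappa)]$. Such a law lies stochastically between the Bernoulli laws with these two parameters. Set
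$$\Phi_{i,z}=\begin{cases}0&\text{if }\lambda<\min J_i-w,\\ F_i(X_{i,z})&\text{if }\operatorname{dist}(\lambda,J_i)\le w,\\ F_i(1)&\text{if }\lambda>\max J_i+w.\end{cases}$$
We claim that the parameters can be chosen so that
$$\mathbb E\,|F_i(Y_{i,z})-\Phi_{i,z}|\le\varepsilon\,2^{-|i|}e^{-C|\lambda|}\tag{12}$$
for all $\lambda$, all $\lambda$-regular laws, and all $i,z$ with $z+\Lambda(2L_{|i|})\subset\Lambda(n)$.

We treat the index $-i$, with $i\ge1$, and write $F,X,Y,R,L,a,\bar a$ without subscripts.

(i) *Suppose $\lambda<-\tau_i-w$.* If $F(Y)\ne0$, the box $z+\Lambda(2L)$ contains more than $aL^d$ ones. We have $a\ge e^{-\tau_i-\kappa}/2$. By the binomial Chernoff bound, the probability of this event is at most
$$\big(2^de^{1+\lambda+\kappa}/a\big)^{aL^d}\le\exp\big(-aL^d(1+|\lambda|-\tau_i-w)\big).$$
Since $|F|\le\eta$, this gives (12) on the whole half-line when $L$ is large.

(ii) *Suppose $-\tau_i-w\le\lambda\le-\tau_{i-1}+w$.* Let $Y^\circ$ be defined like $Y$, without the truncation at $N$. Then $|Y^\circ-X|\le dR/L$. If $\tau_{i-1}$ is large in terms of $R$, then
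$$\mathbb E\,|Y^\circ-Y|\le(R^de^{\lambda+\kappa})^{N+1}\le e^{-(N+1)|\lambda|/2}\le e^{w-\tau_{i-1}}e^{-C|\lambda|}.$$
The range of $\lambda$ is bounded. So (12) follows by taking $\tau_{i-1}$ large, and later $L$ large.

(iii) *Suppose $\lambda>-\tau_{i-1}+w$.* We have $|F(Y)-F(1)|\le\eta\bar a\,1_{Y<\bar a}$. Since $\bar a\le1/16$,
$$\rho(\lambda-\kappa)\ge\rho(4+\log\bar a)\ge8\bar a .$$
Under the Bernoulli law of parameter $8\bar a$, the mean of $Y$ is at least $R^{-d}(1-e^{-8\bar aR^d})\ge4\bar a$. Moreover $Y$ is increasing in $\sigma$. By the law of large numbers, $\mathbb P(Y<\bar a)\to0$ as $L\to\infty$, uniformly over the laws considered. This proves (12) on the bounded range $\lambda\le\kappa$.

For $\lambda>\kappa$, note that $Y<\bar a$ forces at least half of the boxes $y+\Lambda(R)$ to contain no $1$. By Markov's inequality, this has probability at most $2e^{-(\lambda-\kappa)R^d}\le2e^{-C(\lambda-\kappa)}$. The left side of (12) is then at most $2\eta\bar a\,e^{C\kappa}e^{-C\lambda}$, which suffices when $\tau_{i-1}$ is large.

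Positive indices follow by symmetry. For $i=0$, the middle case is trivial, and the other two follow from the argument of (i) and its mirror image. This proves (12).

*Step 5: conclusion.* Put $\delta_i=\varepsilon e^{-C(\tau_{|i|}+w)}$. For $i\neq0$, let $i'$ be the neighbour of $i$ nearer to $0$. By Proposition 4.3.1, we can take $L_{|i|}$ so large that, for all $\lambda$,
$$\Big|p_{U+W_i}(\lambda)-\sup_y\big(\lambda y+s_U(y)+F_i(y)\big)\Big|\le\delta_i$$
and, if $i\ne0$,
$$\Big|p_{U+W_{i'}+W_i}(\lambda)-\sup_y\big(\lambda y+s_{U+W_{i'}}(y)+F_i(y)\big)\Big|\le\delta_i .$$
Since $s_U+F_{i'}$ is concave, the first inequality for $i'$ also gives $|s_{U+W_{i'}}-s_U-F_{i'}|\le\delta_{i'}$. All parameters are now fixed.

Fix $\lambda$. The set $\mathcal I=\{i\,;\operatorname{dist}(\lambda,J_i)\le w\}$ consists of one index or two consecutive indices. For $i\in\mathcal I$ we have $\delta_i\le\varepsilon e^{-C|\lambda|}$. The interval $J=\bigcup_{i\in\mathcal I}J_i$ contains $[\lambda-\eta,\lambda+\eta]$. With $H'=U+\sum_{i\in\mathcal I}W_i$, the preceding bounds and (8) give
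$$|p_{H'}(\lambda)+F_{J^-}(1)-p(\lambda)|\le2\varepsilon e^{-C|\lambda|}.\tag{13}$$

Let $H=U+\sum_{|i|\le I}V_i$, with $I$ large. By Jensen's inequality, $\log Z_n(H,\lambda)-\log Z_n(H',\lambda)$ lies between the expectations of $H-H'$ under the two corresponding probabilities. Both are $\lambda$-regular, because $v_1(H),v_1(H')\le\kappa$.

Apply (12) term by term. For fixed $I$, the terms near the boundary of $\Lambda(n)$ contribute $O(n^{d-1})$. Letting $n\to\infty$,
$$\Big|p_H(\lambda)-p_{H'}(\lambda)-\sum_{-I\le i<\min\mathcal I}F_i(1)\Big|\le3\varepsilon e^{-C|\lambda|}.$$
As $I\to\infty$, the sum tends to $F_{J^-}(1)$ by dominated convergence. Together with (11) and (13), this proves the proposition. ∎

**Proof of Theorem 3.2.3:** Clearly (b) implies (a).

Assume (a). By (AD) with $m=1$, the conditional odds of a $1$ at any site lie in some interval $[e^{-\kappa},e^\kappa]$. Tilting by $\lambda$ multiplies these odds by $e^\lambda$. So $p_n'$ satisfies (P1), and hence so does $p'$. In particular $p$ is not linear, and (P2) is (2). This proves (c).

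Assume (c), with $\kappa\geq1$, and normalize $p$ as at the start of this section. Put $\eta_j=2^{-j}\kappa$. We construct admissible $U_j$ with $|\beta_{U_j}-\beta|\le\eta_j$, starting from $U_0=0$.

Given $U_j$, let $h=\eta_{j+1}/2$ and take $C\ge1$ from (P2). Apply Proposition 5.3.1 with $\varepsilon\le2^{-j}$ so small that $5\varepsilon(1+e^{Ch})<e^{-C}$, and put $U_{j+1}=U_j+V$.

Let $x\in\,]0,1[$ and $\lambda=\beta_{U_{j+1}}(x)$, so that $x$ is a subgradient of $p_{U_{j+1}}$ at $\lambda$. The errors at $\lambda$ and $\lambda+h$ add up to less than the second difference of $p$ at $\lambda+h$. Hence
$$hx\le p_{U_{j+1}}(\lambda+h)-p_{U_{j+1}}(\lambda)<p(\lambda+2h)-p(\lambda+h).$$
As $x$ is a subgradient of $p$ at $\beta(x)$, this forces $\beta(x)<\lambda+2h$. In the same way $\beta(x)>\lambda-2h$. The induction continues.

Since $v_1(U_{j+1}-U_j)\le3A_d\eta_j$, the limit $U$ is admissible, and $p_U=p$ by (4). Lemma 4.2.1 gives a field with pressure $p-p(0)$, which is the function we started from. This proves (b). ∎

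## 6 Appendix: the Lebowitz–Penrose limit

The argument follows the idea of [LP66]. We include it because we need a general reference energy and uniformity in $\lambda$.

**Proof of Proposition 4.3.1:** We may assume $F(0)=0$. Write $W=W_{F,L}$ and $b_m=b_m(U)$, and let $\Psi(\lambda)$ be the supremum in the statement.

*Upper bound.* The energy $W$ is the average over $y\in\Lambda(L)$ of
$$W^y=L^d\sum_{z\in y+L\mathbb Z^d}F(\mathfrak m_{z+\Lambda(L)}\sigma).$$
By convexity, $Z_n(U+W,\lambda)\le\max_yZ_n(U+W^y,\lambda)$. Splitting along the boxes of $W^y$ by (3) and letting $n\to\infty$, we get
$$L^dp_{U+W}(\lambda)\le b_L+\log\sum_{\xi\in\mathcal A^{\Lambda(L)}}\exp\big(U(\xi)+L^d\langle\lambda|\mathfrak m\xi\rangle+L^dF(\mathfrak m\xi)\big),$$
where $\mathfrak m=\mathfrak m_{\Lambda(L)}$. The mean $\mathfrak m\xi$ takes at most $(L^d+1)^{|\mathcal A|}$ values. For each value $x$, by (4),
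$$\sum_{\mathfrak m\xi=x}e^{U(\xi)}\le\inf_{\lambda'}e^{L^d(p_{U,L}(\lambda')-\langle\lambda'|x\rangle)}\le e^{L^ds_U(x)+b_L}.$$
Therefore $p_{U+W}\le\Psi+L^{-d}\big(2b_L+|\mathcal A|\log(L^d+1)\big)$.

*Lower bound.* Let $m=\lfloor\sqrt L\rfloor$ and $x\in\operatorname{int}Q$. The coercive function $p_{U,m}-\langle\cdot|x\rangle$ has a minimum point $\lambda'$. Let $\nu$ be the probability with normalization $Z_m(U,\lambda')$. Under $\nu$ the block mean has expectation $x$, and the Shannon entropy satisfies
$$\operatorname{Ent}(\nu)+\mathbb E_\nu U=m^d\big(p_{U,m}(\lambda')-\langle\lambda'|x\rangle\big)\ge m^ds_U(x)-b_m .$$

For $n$ a multiple of $m$, fill $\Lambda(n)$ with independent blocks of law $\nu$. In a box of side $L$ inside $\Lambda(n)$, all but a fraction $O(m/L)$ of the sites belong to complete blocks. A variance bound gives $\mathbb E|\mathfrak m_{z+\Lambda(L)}\sigma-x|\le C_1\sqrt{m/L}$, where $C_1$ depends only on $d$ and $\mathcal A$.

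The Gibbs variational inequality and (3) now yield
$$p_{U+W}(\lambda)\ge\langle\lambda|x\rangle+s_U(x)+F(x)-\frac{2b_m}{m^d}-C_1\operatorname{Lip}(F)\sqrt{m/L}.$$
Since $s_U$ is concave and $F$ is continuous, the supremum over $\operatorname{int}Q$ equals the supremum over $Q$. The errors in both bounds tend to $0$ and do not depend on $\lambda$. ∎

## 7 Complements

### 7.1 Decoupling the past from the future is not enough

The following example is in the spirit of [Hof77]. Let $\sigma$ be the indicator of a stationary renewal process on $\mathbb Z$, with waiting time law $f(n)$ proportional to $n^{-3}e^{-n}$. We have $f(n)\ge\frac12\sum_{j\ge n}f(j)$.

Whatever the past, a renewal therefore occurs at $0$ with probability at least $1/2$. After such a renewal, the law of the future is at least half of its stationary law. Hence
$$\mathbb P(E\cap E')\ge\tfrac14\,\mathbb P(E)\,\mathbb P(E')\qquad\text{for }E\in\mathcal F_{]-\infty,-1]},\ E'\in\mathcal F_{[1,\infty[}.$$

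However, summing over the renewal times gives $p(\lambda)=-1$ as soon as $e^\lambda\sum_nf(n)e^n<1$, while $p(0)=0$. So (2) fails. Theorem 3.2.1 needs the set $S$ in (AD) to be allowed to surround the box.

### 7.2 The gap

Suppose that a two-valued field satisfies (AD), and that both values have conditional probability at least $\alpha>0$ given any finite set of other sites. In a cylinder event $E'$ outside $\Lambda(m)$, the values within distance $g(m)$ of $\Lambda(m)$ can then be imposed at the cost of a factor $\alpha$ each. There are $o(m^d)$ such sites, so the field is decoupled from below without gap.

Theorem 3.2.3 thus describes the pressures of all two-valued fields with finite energy that are decoupled from below. We do not have a description on the whole line for larger alphabets, or without finite energy.

### 7.3 Locally convex spaces

Consider a field satisfying the decoupling and local control hypotheses in the general setting of [CP11]. Let $\lambda,u$ be continuous linear forms. The image field $(\langle\lambda|\sigma\rangle,\langle u|\sigma\rangle)$ in $\mathbb R^2$ satisfies (AD) and (LC), and its entropy at the image of $x$ is at least $s(x)$.

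By Theorem 3.2.1, if $D(\lambda,x)=D(\lambda+u,x)=0$, then $p$ is linear on $\mathbb Ru$. In this sense the absence of corners persists in infinite dimension.
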